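# Constructing the Entire Pareto Set When Combining Two Feasible Solutions of the Multicriteria Axial Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two feasible solutions of the two-criteria three-index axial assignment problem of dimension $n$ are given, and only their triples may be used. An algorithm of Afraimovich and Emelin finds some of the Pareto optimal solutions of this combination problem. We give a deterministic algorithm that finds all nondominated points, with one solution for each in compressed form, in $O(n+N^{4/3}\log N)$ arithmetic operations. The costs are arbitrary real numbers, and $N$ is the number of values that the first criterion takes on the feasible set; it can be exponential in $n$. Known dynamic programming methods give the exponent $3/2$. The improvement also holds for the 0–1 knapsack problem solved for all capacities at once.

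*Keywords*: axial assignment problem, combining solutions, Pareto set, knapsack problem, subset sums, dynamic programming

## 1. INTRODUCTION

Axial assignment problems with three or more indices arise in scheduling, resource allocation, and target tracking [1], and they are NP-hard [2]. Heuristic solutions can be improved by optimizing over all assignments composed of their triples. Afraimovich and Emelin studied this combination problem for one criterion [3], for convolutions of criteria [4], and for Pareto optimality [5]. For two solutions and two criteria, their algorithm [5, Theorems 2 and 3] returns Pareto optimal solutions in $O(n^2)$ operations. These solutions lie on the boundary of the convex hull of the criterion vectors and need not exhaust the Pareto set [5, Proposition 6].

Finding the entire Pareto set amounts to solving a 0–1 knapsack problem for all capacities (see Section 2). Let this problem have $q\leqslant n$ items, $h$ distinct weights, largest weight $\Delta$, total weight $R$, and $N$ distinct subset weights. The Nemhauser–Ullmann algorithm [6] needs $O(qN)$ operations, and its running time is not polynomial in the size of the output [7]. Processing equal weights together [8, 9] replaces the factor $q$ by $h$, where $h<\sqrt{2N}$ and, for integer weights, $h\leqslant\Delta$. To our knowledge, these are the best previous bounds for all capacities when the second criterion is unrestricted. Methods based on bounded monotone min-plus convolution [10, 11] restrict both criteria. The algorithms [12–14], the last two nearly quadratic in $\Delta$, treat integer weights and a single capacity.

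In this paper, the entire Pareto set is constructed within the bounds of the following table (Theorems 3 and 4). Logarithmic factors and the term $n$ are omitted, and the second criterion is real-valued throughout.

| First criterion | Capacities | Method of [8, 9] | This paper |
|---|---|---|---|
| real | all | $N^{3/2}$ | $N^{4/3}$ |
| integer | all | $R\min\{R^{1/2},\Delta\}$ | $R\min\{R^{1/3},\Delta^{1/2}\}$ |
| integer | all up to $\tau$ | $\tau\Delta$ | $\tau\Delta^{1/2}+\Delta^2$ |

Some dependence on $N$ is unavoidable, since two opposite criteria produce exactly $N$ nondominated points. In other instances the Pareto set may be much smaller than $N$.

Correcting a greedy solution by dynamic programming is an established approach, see [15]. The idea of treating first the items far from the greedy break, and of bounding their contribution by a result on equal subset sums, is due to Chen, Lian, Mao, and Zhang [12] and was developed in [13, 14]. Those papers rely on the theory of dense sets of integers [16]. We add two ingredients. The first is an elementary counting inequality valid for real weights (Proposition 3), related to the theorems of Szemerédi [17] and Olson [18] on sets without zero sums. The second is a hierarchy of tables shared between capacities, whose total size is bounded through $N$.

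Section 2 states the problem and reduces it to knapsack form. Section 3 optimizes the second criterion for every value of the first. Section 4 derives the main results.

## 2. PROBLEM STATEMENT

Take pairwise disjoint sets $I,J,K$ with $n$ elements each and real costs $c_{ijk},d_{ijk}$. A feasible solution of the axial assignment problem is an array $x\in\{0,1\}^{I\times J\times K}$ such that

$$\sum_{j,k}x_{ijk}=1\quad(i\in I),\qquad \sum_{i,k}x_{ijk}=1\quad(j\in J),\qquad \sum_{i,j}x_{ijk}=1\quad(k\in K).\tag{1}$$

The criteria are

$$C(x)=\sum_{i,j,k}c_{ijk}x_{ijk}\to\min,\qquad D(x)=\sum_{i,j,k}d_{ijk}x_{ijk}\to\min.\tag{2}$$

Two feasible solutions $x^1,x^2$ are given as lists of triples with their costs. Let $W=W(x^1,x^2)$ be the set of triples used by at least one of them. Following [5], we write $Z_2(W)$ for problem (1), (2) with the additional requirement that $x_{ijk}=0$ outside $W$.

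A feasible solution of $Z_2(W)$ is *Pareto optimal* if no feasible solution is better in one criterion and at least as good in the other. Its vector $(C,D)$ is then a *nondominated point*. By constructing the Pareto set we mean listing all nondominated points and providing one solution for each.

Consider the graph on $I\cup J\cup K$ in which two indices are adjacent if they share a triple of $W$.

**Proposition 1** ([3], [5, Proposition 3]). *The feasible solutions of $Z_2(W)$ are exactly those obtained by taking, independently in each connected component of this graph, either all triples of $x^1$ or all triples of $x^2$.*

In each component, choose the alternative whose contribution to $(C,D)$ is lexicographically smaller. Let $(C_0,D_0)$ be the criterion vector of the resulting solution. Switching component $l$ to its other alternative increases $C$ by some $w_l\geqslant0$ and decreases $D$ by some real $p_l$. If $w_l=0$, then $p_l\leqslant0$, and we never switch this component.

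The other components are called *items* and numbered $1,\dots,q$. Item $l$ has *weight* $w_l>0$ and *profit* $p_l$. The items are found in $O(n)$ operations, and we may assume that $q\geqslant1$. For a set $S$ of items, let $w(S)$ and $p(S)$ be its total weight and profit. Put

$$\Sigma=\{w(S)\mid S\subseteq\{1,\dots,q\}\},\qquad F(t)=\max\{p(S)\mid w(S)=t\},\quad t\in\Sigma.$$

Then $N=|\Sigma|$ is the number of values of $C$ on the feasible set of $Z_2(W)$. The nondominated points are

$$(C_0+t,\;D_0-F(t)),\quad\text{where } t\in\Sigma \text{ and } F(t)>F(t')\text{ for all } t'\in\Sigma,\ t'<t.\tag{3}$$

As above, $\Delta=\max_l w_l$, $R=\sum_l w_l$, and $h$ is the number of distinct weights. We have

$$q<N,\qquad h(h+1)/2<N.\tag{4}$$

The first inequality follows by taking partial sums. For the second, let $a_1>\dots>a_h$ be the distinct weights and note that the sums $a_1+\dots+a_{i-1}+a_j$, $1\leqslant i\leqslant j\leqslant h$,are positive and distinct.

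A comparison or an arithmetic operation, including taking a remainder, counts as one operation. In complexity bounds, $\log z$ means $\log_2(2+z)$.

## 3. CONSTRUCTING OPTIMAL SOLUTIONS FOR ALL VALUES OF THE FIRST CRITERION

In this section we are given an integer $M$ such that

$$|\Sigma\cap(z,z+\Delta]|\leqslant M\quad\text{for all real } z.\tag{5}$$

For integer weights one can take $M=\Delta$. Since the weights themselves belong to $\Sigma$, we have $h\leqslant M$. Let $m$ be the least power of two with $m^2\geqslant12M$, and put

$$s_v=2^vm,\qquad r_v=2^{-v}m,\qquad v=0,1,\dots$$

Number the items so that $p_1/w_1\geqslant\dots\geqslant p_q/w_q$. For integers $e\leqslant e'$, the interval of items $\{e+1,\dots,e'\}$ is written $(e,e']$. Its *range* is $[\sigma_e,\sigma_{e'}]$, where $\sigma_e=w_1+\dots+w_e$. A *group* of an interval consists of all its items of one given weight.

A *correction* is a pair $(X,Y)$ of disjoint sets of items; those in $X$ are deleted and those in $Y$ are inserted. Its *shift* is $w(Y)-w(X)$, and its *gain* is $p(Y)-p(X)$. If $X\subseteq(0,e]$ and $Y\subseteq(e,q]$, then *applying it at $e$* gives the set $((0,e]\setminus X)\cup Y$, whose weight is $\sigma_e$ plus the shift.

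A *table* is a list of corrections with distinct shifts, sorted by shift. Let the shifts of a table $T$ lie in a closed interval $\Omega$, and let no item of a group $H$ occur in $T$. To *insert $H$ within $\Omega$* is to consider all corrections $(X,Y\cup H')$ with $(X,Y)\in T$, $H'\subseteq H$, and shift in $\Omega$, and to keep one of maximum gain for each shift. *Deleting $H$ within $\Omega$* is defined in the same way with $(X\cup H',Y)$. An interval of items is inserted or deleted one group at a time.

**Algorithm 1.** Computing $F(t)$ and an optimal set for all $t\in\Sigma$.

*Step 1.* If $h<16m$, take the table $\{(\emptyset,\emptyset)\}$, insert $(0,q]$ within $[0,R]$, return the result, and stop. Otherwise, define $V\geqslant0$ by $16s_V\leqslant h<32s_V$.

*Step 2.* Let $(0,q]$ be the only *block* of level $V$. For $v=V-1,\dots,0$, split every block of level $v+1$ as follows. Scan it from left to right, closing a piece as soon as it contains $16s_v$ distinct weights, and attach any leftover items to the last closed piece. The pieces are blocks of level $v$, and the block that was split is their *parent*.

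For a block $Q$ of level $v$, let $a(Q)$ be the $8s_v$-th smallest of its distinct weights, and put $\rho(Q)=r_va(Q)$. Denote the block and its neighbors on the same level by

$$Q^-=(e_0,e_1],\qquad Q=(e_1,e_2],\qquad Q^+=(e_2,e_3],$$

where $e_i=e_i(Q)$. A missing neighbor is an empty interval with $\rho=0$.

*Step 3.* Give the block of level $V$ the table $\{(\emptyset,\emptyset)\}$. For $v=V-1,\dots,0$ and every block $Q$ of level $v$ with parent $P$, construct a table $T_Q$ as follows. Put

$$\Omega(Q)=[-\rho(Q^-),\,\rho(Q^+)]$$

and copy the entries of $T_P$ whose shifts lie in $\Omega(Q)$. Then, within $\Omega(Q)$, delete $(e_0(P),e_0(Q)]$ and insert $(e_3(Q),e_3(P)]$.

*Step 4.* For every block $Q$ of level 0, take two copies of $T_Q$ and work within

$$\Omega^*(Q)=[\sigma_{e_0}-\sigma_{e_1},\;\sigma_{e_3}-\sigma_{e_1}].$$

In the first copy, delete $(e_0,e_1]$ and then insert $(e_1,e_3]$. In the second copy, do the same in the opposite order. Apply all resulting corrections at $e_1$.

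*Step 5.* Among the sets obtained at Step 4, return one of maximum profit for each weight.

A block of level $v$ has at least $16s_v$ and fewer than $32s_v$ distinct weights. The numbers $r_v$, $v\leqslant V$, are integers because $16m2^V\leqslant h\leqslant M\leqslant m^2$. The neighbors of a block lie in its parent or in the parent's neighbors, so the intervals at Step 3 are well defined. Finally, $\rho(Q)\leqslant w(Q)$ for every block, whence $\Omega(Q)\subseteq\Omega^*(Q)$.

**Example 1.** The instance in [5, Example 1] has $(C_0,D_0)=(0,6)$ and three items, with $(w_l,p_l)=(2,4),(1,1),(3,1)$. It is solved at Step 1, and $F(0),\dots,F(6)$ equal $0,1,4,5,2,5,6$. By (3), the nondominated points are $(0,6)$, $(1,5)$, $(2,2)$, $(3,1)$, and $(6,0)$. The algorithm of [5] does not find $(1,5)$.

To justify the restriction to $\Omega(Q)$, we first show that two collections with no common sum generate many different sums. Two collections of positive numbers have a *common sum* if a nonempty subcollection of the first and a nonempty subcollection of the second have equal sums. In Proposition 2 we record why such collections matter.

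For $t\in\Sigma$, let $S(t)$ be the set of weight $t$ and profit $F(t)$ whose indicator vector is lexicographically greatest.

**Proposition 2.** *Let $A\cap S(t)=\emptyset$ and $B\subseteq S(t)$, and let every item of $A$ precede every item of $B$. Then the weights of $A$ and $B$ have no common sum.*

**Proof.** Suppose that $A'\subseteq A$ and $B'\subseteq B$ have the same positive weight. The order of the ratios gives $p(A')\geqslant p(B')$. Replacing $B'$ by $A'$ in $S(t)$ preserves the weight, does not decrease the profit, and increases the indicator vector lexicographically. This contradicts the choice of $S(t)$. ∎

**Proposition 3.** *Let $s,r\geqslant1$ and $u\geqslant0$ be integers. Let $A$ be a set of $2(s+r-1)$ distinct numbers in $(0,a]$, and let $B$ be a collection of $2u$ numbers, each at least $a$. Suppose that $A$ and $B$ have no common sum. Then at least $sr(u+1)/2$ distinct positive numbers can be written as a sum of at most $r$ elements of $A$ and at most $u$ elements of $B$, with no element used twice.*

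**Proof.** Split $B$ into collections $B_1,B_2$ of size $u$. For $U\subseteq A$ and $b\in\{1,2\}$, let $\Gamma_b(U)$ be the set of all differences

$$(\text{sum of a subset of }U)-(\text{sum of a subcollection of }B_b),$$

with empty sums allowed.

Choose uniformly at random an ordered pair of distinct elements $\alpha,\gamma\in A$ and an ordered partition of the remaining elements into sets $U_1,U_2$ of size $s+r-2$. The events

$$\alpha-\gamma\in\Gamma_1(U_1)\qquad\text{and}\qquad\gamma-\alpha\in\Gamma_2(U_2)$$

cannot both occur. Indeed, adding the two representations would show that a subset of $A$ and a subcollection of $B$ have equal sums. They are not both empty, since $\alpha\ne\gamma$, and hence both are nonempty.

One of the two events therefore has probability at most $1/2$. The triples $(\alpha,\gamma,U_1)$ and $(\gamma,\alpha,U_2)$ have the same distribution, so there is an index $b$ such that

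$$\Pr\{\alpha-\gamma\in\Gamma_b(U_1)\}\leqslant1/2.\tag{6}$$

Fix this $b$, and let $0=y_0<y_1<\dots<y_u$ be the partial sums of $B_b$. Consecutive partial sums differ by at least $a$.

Now draw distinct elements $\alpha_1,\dots,\alpha_s,\gamma_1,\dots,\gamma_r$ of $A$ uniformly at random. Let $U_{ij}$ consist of the drawn elements other than $\alpha_i$ and $\gamma_j$. Call $(i,j)$ *good* if $\alpha_i-\gamma_j\notin\Gamma_b(U_{ij})$. The triple $(\alpha_i,\gamma_j,U_{ij})$ is distributed as $(\alpha,\gamma,U_1)$. By (6), some outcome has at least $sr/2$ good pairs; fix such an outcome.

It remains to show that the numbers

$$z(i,j,l)=\alpha_i+\gamma_1+\dots+\gamma_{j-1}+y_l,\qquad (i,j)\text{ good},\quad 0\leqslant l\leqslant u,$$

are distinct. Let $z(i,j,l)=z(i',j',l')$ with $j\leqslant j'$. There are two cases.

1. $j=j'$. Then $\alpha_i+y_l=\alpha_{i'}+y_{l'}$. The intervals $(y_l,y_l+a]$ are pairwise disjoint, so $l=l'$ and $i=i'$.

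2. $j<j'$. Then
$$\alpha_i=\alpha_{i'}+\gamma_j+\dots+\gamma_{j'-1}+y_{l'}-y_l.$$
Since $\alpha_i\leqslant a$, we have $l'\leqslant l$. Thus $y_l-y_{l'}$ is the sum of a subcollection of $B_b$. If $i=i'$, the equality gives a common sum of $A$ and $B$. If $i\ne i'$, it gives
$$\alpha_i-\gamma_j=\alpha_{i'}+\gamma_{j+1}+\dots+\gamma_{j'-1}-(y_l-y_{l'})\in\Gamma_b(U_{ij}),$$
although $(i,j)$ is good. Hence this case is impossible. ∎

**Proposition 4.** *Let $s,r$ be positive integers with $sr\geqslant12M$. Let $A$ and $B$ be disjoint sets of items whose weights have no common sum. If $A$ has at least $2(s+r-1)$ distinct weights not exceeding $a$, where $a\leqslant\Delta$, then $w(B)<ra$.*

**Proof.** Scan $B$ and collect its items into bundles, closing a bundle as soon as its weight reaches $a$. Each bundle has weight in $[a,2\Delta)$, and the leftover items weigh less than $\Delta$ in total. Let the number of bundles be $2u$ or $2u+1$. Then

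$$w(B)<(4u+3)\Delta.$$

Apply Proposition 3 to $2(s+r-1)$ distinct weights of $A$ not exceeding $a$ and to the weights of $2u$ bundles. The resulting numbers belong to $\Sigma\cap(0,ra+2u\Delta]$. By (5),

$$6M(u+1)\leqslant\frac{sr(u+1)}2\leqslant M\Big(\frac{ra}{\Delta}+2u+1\Big).$$

Consequently, $ra\geqslant(4u+5)\Delta>w(B)$. ∎

For integer weights and a set $A$ with $k\geqslant20\sqrt\Delta$ distinct weights, the choice $s=\lfloor k/4\rfloor$, $r=\lceil12\Delta/s\rceil$ gives $w(B)=O(\Delta^2/k)$. This is the estimate used in [12, 14], without its logarithmic factors.

For a fixed $t\in\Sigma$, define

$$\operatorname{out}(e)=w\big((0,e]\setminus S(t)\big),\qquad \operatorname{in}(e)=w\big(S(t)\cap(e,q]\big).$$

Then $t=\sigma_e-\operatorname{out}(e)+\operatorname{in}(e)$ for every $e$.

**Proposition 5.** *Let $Q=(e,e']$ be a block. If $t\leqslant\sigma_e$, then $\operatorname{in}(e')\leqslant\rho(Q)$. If $t\geqslant\sigma_{e'}$, then $\operatorname{out}(e)\leqslant\rho(Q)$.*

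**Proof.** Let $v$ be the level of $Q$. Select one item of $Q$ for each of its $8s_v$ smallest distinct weights. Some set $A$ of $4s_v$ selected items lies entirely outside $S(t)$ or entirely inside it. In the first case, put $B=S(t)\cap(e',q]$; in the second, put $B=(0,e]\setminus S(t)$. In both cases the weights of $A$ and $B$ have no common sum, by Proposition 2.

We have $s_vr_v=m^2\geqslant12M$ and $4s_v\geqslant2(s_v+r_v-1)$. Proposition 4 with $a=a(Q)$ therefore gives

$$\min\{\operatorname{in}(e'),\operatorname{out}(e)\}\leqslant\rho(Q).$$

If $t\leqslant\sigma_e$, then $\operatorname{in}(e')\leqslant\operatorname{in}(e)\leqslant\operatorname{out}(e)$. If $t\geqslant\sigma_{e'}$, then $\operatorname{out}(e)\leqslant\operatorname{out}(e')\leqslant\operatorname{in}(e')$. Both assertions follow. ∎

**Theorem 1.** *Under condition (5), Algorithm 1 returns a set of weight $t$ and profit $F(t)$ for every $t\in\Sigma$.*

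**Proof.** The entries of $T_Q$ delete only items of $(0,e_0]$ and insert only items of $(e_3,q]$. Thus no item is used twice, and Step 4 produces actual sets of items. We must show that an optimal set is among them.

Say that a table *covers* a correction if it has an entry with the same shift and no smaller gain. Suppose that a table covers $(X,Y)$ and that a group $H$ disjoint from $X\cup Y$ is inserted within $\Omega$. By definition, the new table covers every correction $(X,Y\cup H')$, $H'\subseteq H$, whose shift lies in $\Omega$. The analogous statement holds for deletion.

Fix $t\in\Sigma$ and a block of level 0 whose range contains $t$. For this block and each of its ancestors, put

$$\kappa(Q)=\big((0,e_0(Q)]\setminus S(t),\;\;S(t)\cap(e_3(Q),q]\big).$$

We prove by descending induction on the level that $T_Q$ covers $\kappa(Q)$. At level $V$, this correction is empty.

Let $Q$ have parent $P$. Since $\sigma_{e_1}\leqslant t\leqslant\sigma_{e_2}$, Proposition 5 applied to $Q^-$ and $Q^+$ shows that $\kappa(Q)$ deletes weight at most $\rho(Q^-)$ and inserts weight at most $\rho(Q^+)$. For a missing neighbor, the corresponding set is empty. Hence every correction contained in $\kappa(Q)$ has its shift in $\Omega(Q)$.

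In particular, the entry covering $\kappa(P)$ is copied at Step 3. The correction $\kappa(Q)$ is obtained from $\kappa(P)$ by adding a subset of each group processed at that step, and all intermediate shifts lie in $\Omega(Q)$. Thus $T_Q$ covers $\kappa(Q)$.

Now let $Q$ be the chosen block of level 0, and let $\delta$ be the shift of $\kappa(Q)$. Extend $\kappa(Q)$, group by group, to the correction that gives $S(t)$ when applied at $e_1$. Both the initial shift $\delta$ and the final shift $t-\sigma_{e_1}$ belong to $\Omega^*(Q)$.

1. If $\delta\geqslant0$, perform the deletions first. The shift decreases to a value not below $\sigma_{e_0}-\sigma_{e_1}$ and then increases to its final value.

2. If $\delta<0$, perform the insertions first. The shift increases to a value not above $\sigma_{e_3}-\sigma_{e_1}$ and then decreases to its final value.

In either case the shift stays in $\Omega^*(Q)$. One of the two copies at Step 4 therefore yields a set of weight $t$ and profit at least $p(S(t))=F(t)$. ∎

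We turn to the running time. The next proposition is a sparse version of the group update in [8, 9]. We precompute, for each weight, the ordered list of its items and the partial sums of their profits. Any group is a segment of such a list and can be located by binary search.

**Proposition 6.** *A group can be inserted or deleted within $\Omega$ in $O((1+|T'|)\log N)$ operations, where $T'$ is the resulting table. Corrections can be stored so that any one of them is written out in $O(q)$ operations.*

**Proof.** Consider the insertion of $\mu$ items of weight $w$. The best $i$ of them are the first $i$. Their profit $g(i)$ is concave in $i$ and is available in constant time.

Sort the old shifts by remainder modulo $w$ and then by value. From each old shift $\delta$, generate $\delta,\delta+w,\dots,\delta+\mu w$, stopping early on leaving $\Omega$ or reaching the next old shift with the same remainder. This generates every shift of $T'$ exactly once.

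Within one remainder class, identify shifts with their integer quotients. If $G_j$ denotes an old gain, then for every new shift $i$ we must maximize $G_j+g(i-j)$ over the old shifts $j$ with $0\leqslant i-j\leqslant\mu$.

The largest maximizing $j$ is nondecreasing in $i$. Suppose instead that $i<i'$ have largest maximizers $j>j'$. Both $i-j'$ and $i'-j$ lie between $i-j$ and $i'-j'$, so they are admissible, and concavity gives

$$g(i-j')+g(i'-j)\geqslant g(i-j)+g(i'-j').$$

Together with the optimality of $j$ for $i$, this shows that $j$ is also optimal for $i'$, a contradiction.

We can therefore find the maximizer for the middle new shift, split the old shifts at this maximizer, and recurse on both halves. Each level of the recursion takes $O(|T'|)$ operations in total, and $|T'|\leqslant N$. Deletion is symmetric and uses the last $i$ items of the group.

When an entry is extended by $i>0$ items, we store the corresponding segment of the group and a pointer to the previous record. A correction is then a linked list of at most $q$ disjoint nonempty segments. ∎

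**Theorem 2.** *Under condition (5), Algorithm 1 takes $O(N\sqrt M\log N)$ operations.*

**Proof.** If the algorithm stops at Step 1, it processes fewer than $16m$ groups on tables of size at most $N$, and $m=O(\sqrt M)$. Otherwise, sorting and Step 2 take $O(q\log q)=O(N\log N)$ operations, since there are $O(\log q)$ levels.

Let $N(Q)$ be the number of elements of $\Sigma$ in the range of $Q$. A point belongs to at most two ranges of one level, so on each level

$$\sum_Q N(Q)\leqslant2N.\tag{7}$$

Consider Step 3 at level $v$. If this level has only one block, nothing is inserted or deleted. Otherwise, for each block $Q$, let $E(Q)$ be the set of all shifts in $\Omega(Q)$ of corrections with $X\subseteq(0,e_0]$ and $Y\subseteq(e_3,q]$. Every table formed for $Q$ at Step 3 has at most $|E(Q)|$ entries, and $0\in E(Q)$.

Let $Q'$ be the neighbor of $Q$ with the larger value of $\rho$, so that $E(Q)\subseteq[-\rho(Q'),\rho(Q')]$. At least $8s_v$ items of $Q'$ weigh $a(Q')$ or more. Divide $Q'$ into $8s_v/(2r_v)=4^{v+1}$ consecutive intervals, each containing at least $2r_v$ such items.

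In one of these intervals, let $e$ be the $r_v$-th such item. Then $\sigma_e$ is at distance at least $r_va(Q')=\rho(Q')$ from both ends of the range of the interval. Moreover, $e_0\leqslant e\leqslant e_3$, so every correction counted in $E(Q)$ can be applied at $e$. It follows that $\sigma_e+E(Q)$ is a subset of $\Sigma$ lying in the range of this interval. A point lies in at most two of these ranges, and summation gives

$$4^{v+1}|E(Q)|\leqslant2N(Q').\tag{8}$$

Each block serves as $Q'$ at most twice. By (7) and (8),

$$\sum_Q|E(Q)|\leqslant 2N/4^{v}.$$

The items processed for $Q$ lie in three blocks of level $v+1$ and hence form $O(s_v)$ groups. The entries to be copied from $T_P$ are located by binary search. By Proposition 6, level $v$ takes

$$O(s_v4^{-v}N\log N)=O(2^{-v}mN\log N)$$

operations. The sum over all levels is $O(mN\log N)$.

At Step 4, a block $Q$ involves $O(m)$ groups. Every intermediate correction, applied at $e_1$, gives a set with weight in $[\sigma_{e_0},\sigma_{e_3}]$. The tables thus have at most $N(Q^-)+N(Q)+N(Q^+)$ entries, with missing neighbors omitted. By (7), Step 4 takes $O(mN\log N)$ operations and produces $O(N)$ sets, kept in compressed form. Step 5 takes $O(N\log N)$ operations. ∎

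## 4. CONSTRUCTING THE ENTIRE PARETO SET

For arbitrary costs, a small value of $M$ is obtained by setting aside the largest weights.

**Algorithm 2.** Constructing the Pareto set of $Z_2(W(x^1,x^2))$.

*Step 1.* Construct the items as in Section 2. Compute $N$ and put $k=\lceil N^{1/3}\rceil$.

*Step 2.* Call an item *heavy* if its weight is among the $k$ largest distinct weights, and *light* otherwise.

*Step 3.* Apply Algorithm 1 to the light items with $M=k^2$. Form a table of the corrections $(\emptyset,S)$ for all returned sets $S$. If there are no light items, use $S=\emptyset$.

*Step 4.* Insert the heavy items within $[0,R]$, one weight at a time.

*Step 5.* Select the entries that satisfy (3).

We must first show that $N$ can be computed quickly. The proof charges the work to newly found sums, as is done for modular subset sums in [19].

**Proposition 7.** *The number $N$ can be computed in $O(N^{5/4}\log^{3/2}N)$ operations.*

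**Proof.** Use the standard binary splitting: replace $\mu$ copies of a weight $w$ by

$$w,\ 2w,\ \dots,\ 2^{b-1}w,\ (\mu-2^b+1)w,\qquad b=\lfloor\log_2\mu\rfloor.$$

This preserves $\Sigma$ and, by (4), leaves $q'=O(\sqrt N\log N)$ numbers. Starting with $T=\{0\}$, execute $T:=T\cup(T+w)$ for each of them. Divide these updates into rounds of $\lceil\sqrt{q'}\rceil$ updates each.

Suppose that a round starts with the set $T_0$ and the number $w_0$, and adds $f$ new elements in total. During this round, store $T$ as the list of its maximal arithmetic progressions with difference $w_0$. Initially their number is $|(T_0+w_0)\setminus T_0|\leqslant f$. Each new element increases it by at most one, so it never exceeds $2f$.

An update consists of translating the list, sorting the progressions by remainder modulo $w_0$ and by first element, and merging them. This takes $O(f\log N)$ operations. Changing the representation between rounds takes $O(N\log N)$ operations. There are $O(\sqrt{q'})$ rounds, and their values of $f$ sum to $N-1$. The total is $O(N\sqrt{q'}\log N)$. ∎

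**Theorem 3.** *Let the costs $c_{ijk},d_{ijk}$ be arbitrary real numbers, and let $C$ take $N$ values on the feasible set of $Z_2(W(x^1,x^2))$. Algorithm 2 finds all nondominated points of this problem in*

$$O(n+N^{4/3}\log N)$$

*operations. A Pareto optimal solution for any of these points can then be written out in $O(n)$ operations.*

**Proof.** Suppose that light items exist, and let $\Delta'$ be their largest weight. We verify (5) for them. Let an interval $(z,z+\Delta']$ contain $M'$ subset weights of light items. There are $k$ heavy items, each weighing more than $\Delta'$. Translating the interval by their partial sums gives $k+1$ disjoint intervals, each containing at least $M'$ elements of $\Sigma$. Therefore,

$$M'\leqslant N/(k+1)\leqslant k^2.$$

By Theorems 1 and 2, Step 3 finds an optimal set of light items for every attainable weight in $O(kN\log N)$ operations. Step 4 discards no attainable weight, so it computes $F$ on all of $\Sigma$. It processes at most $k$ groups and also takes $O(kN\log N)$ operations. Step 5 is a single scan, and by (3) it returns exactly the nondominated points. By Proposition 7, Step 1 fits within the stated bound.

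Finally, Proposition 6 recovers the set of items for any entry, and switching the corresponding components gives the assignment in $O(n)$ operations. ∎

For example, if the $c_{ijk}$ are integers in $[0,c]$ with $c\geqslant1$, then $N\leqslant nc+1$. The bound becomes $O((nc)^{4/3}\log(nc))$, whatever the values of $d_{ijk}$.

**Theorem 4.** *Let the $c_{ijk}$ be integers and the $d_{ijk}$ real numbers.*

(a) *All nondominated points of $Z_2(W(x^1,x^2))$ can be found in $O(n+N\sqrt\Delta\log N)$ operations, where $N\leqslant R+1$.*

(b) *For an integer $\tau\geqslant0$, all nondominated points with $C\leqslant C_0+\tau$ can be found in*

$$O\big(n+(q+\tau\sqrt\Delta+\Delta^2\log\Delta)\log N\big)$$

*operations.*

*In both cases, a solution for any point found can be written out in $O(n)$ operations.*

**Proof.** Part (a) follows from Theorems 1 and 2 with $M=\Delta$.

For (b), it suffices by (3) to compute $F(t)$ for $t\leqslant\tau$. We run Algorithm 1 with $M=\Delta$ and the following changes. At Step 1, replace $[0,R]$ by $[0,\tau]$. At Steps 3 and 4, process only the blocks with $\sigma_{e_1}\leqslant\tau$; the parent of such a block is also processed. At Step 4, keep only shifts not exceeding $2\tau-\sigma_{e_1}$. At Step 5, return only sets of weight at most $\tau$.

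For $t\leqslant\tau$, every intermediate correction in the last part of the proof of Theorem 1 gives a subset of $(0,e_1]\cup S(t)$. This set weighs at most $2\tau$, so the proof remains valid.

Steps 1, 4, and 5 now take $O(m(\tau+1)\log N)$ operations, and sorting and Step 2 take $O(q\log N)$. At Step 3, first consider the blocks with $\sigma_{e_3}\leqslant\tau$. The ranges of their neighbors lie in $[0,\tau]$. Summing (8) as before bounds their total cost by $O(m(\tau+1)\log N)$.

On each level, at most two other blocks are processed, namely those with $\sigma_{e_1}\leqslant\tau<\sigma_{e_3}$. For such a block, integrality gives $|E(Q)|\leqslant2r_v\Delta+1$. Its cost is therefore

$$O(s_vr_v\Delta\log N)=O(\Delta^2\log N).$$

There are $O(\log\Delta)$ levels, which proves the bound. ∎

Because the weights in Theorem 3 may be arbitrarily large, several criteria can be encoded in one.

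**Corollary.** *Fix $b\geqslant1$. Consider the combination of two solutions with linear criteria $C_1,\dots,C_b,D$, where the first $b$ have integer costs. If the vector $(C_1,\dots,C_b)$ takes $N$ values on the feasible set, then all nondominated points can be found in $O(n+N^{4/3}\log N)$ operations.*

**Proof.** By Proposition 1, the minimum and maximum of each $C_i$ can be found in $O(n)$ operations. Choose an integer $\beta\geqslant2$ greater than all differences $\max C_i-\min C_i$, and put $C=\sum_i\beta^{i-1}C_i$. The value of $C$ determines $(C_1,\dots,C_b)$ through a base-$\beta$ expansion. Steps 1–4 of Algorithm 2 thus give the least value of $D$ for each of the $N$ vectors. The nondominated points among these are selected in $O(N\log^bN)$ operations by the algorithm of [20] for the maxima of a set of vectors. ∎

## 5. CONCLUSIONS

The partial construction of [5] has been extended to all nondominated points of the combination problem for two feasible solutions, with arbitrary real costs. In terms of the number $N$ of values of one criterion, the exponent of the running time has been lowered from $3/2$ to $4/3$. For an integer first criterion, the factor $\Delta$ per value has been lowered to $\sqrt\Delta$, up to a logarithm. Once the items are constructed, the proofs do not use the assignment structure, so the same bounds hold for any 0–1 knapsack instance. These are worst-case results; no computational experiments were performed. Whether $n+N^{1+o(1)}$ operations suffice is not settled here.
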